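# The entropy law of checking in one summation

Claude

*Autonomous unpublished manuscript*

Bhattacharjee and Bhattacharya showed that the least cost of keeping a self-improving system sound is an entropy, up to one run of each check. Their model has independent runs, one-sided errors, summable costs and schedules that ignore the outcomes of the checks. Their proof treats finite, infinite and random schedules in turn. This note obtains all three lower bounds by summing $1+t\le e^t$ once, with no truncation and no separate use of Jensen's inequality, and allows random schedules of any law. The equality case, the sharpness of the additive constant and the criterion for an endless chain of independent steps take a few lines each. The simplification concerns the full theorem: for finitely many candidates and a fixed schedule, the argument is the classical one from source coding.

2020 Mathematics Subject Classification. 94A17; 26D15; 90B25.

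Keywords: verification; entropy; source coding; recursive self-improvement

## I. INTRODUCTION

A system that tests its own modifications can lower the chance of keeping a wrong one by repeating the test. When the tests differ in price and share one error budget, it must decide how often to repeat each. The main theorem of Bhattacharjee and Bhattacharya [1, Theorem A] determines the cost of the best choice up to one run per test. This note gives a shorter proof of all its clauses. The theorems below keep the letters they have in [1].

### A. The entropy law

Consider a nonempty, finite or countable set of candidates. One run of the check of candidate $i$ costs $a_i>0$ and passes an incorrect candidate with probability $\varepsilon\in(0,1)$. Assume $A=\sum_i a_i<\infty$, and put
$$p_i=\frac{a_i}{A},\qquad H(p)=\sum_i p_i\log\frac1{p_i}\in[0,\infty],\qquad L=\log\frac1\varepsilon .$$

A *schedule* $r$ allots $r_i\in\mathbb N$ runs to candidate $i$. It may be fixed, or random with any joint law independent of the checks. Its *cost* and *error* are
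$$V(r)=\sum_i a_i\,\mathbb E r_i,\qquad Q(r)=\sum_i\mathbb E\,\varepsilon^{r_i},$$
and it is *$\theta$-sound* if $Q(r)\le\theta$. Let $V^*(\theta)$ be the infimum of the cost over fixed $\theta$-sound schedules, and $V^*_{\rm ran}(\theta)$ the infimum over all $\theta$-sound schedules.

**Theorem A (Entropy law).** *Let $A<\infty$ and $0<\theta\le1$, and put*
$$B=\frac AL\Big(H(p)+\log\frac1\theta\Big)\in[0,\infty].$$

*(i) For finitely or countably many candidates,*
$$B\le V^*_{\rm ran}(\theta)\le V^*(\theta)\le B+A. \tag{1}$$

*(ii) If every $\theta p_i$ is an integer power of $\varepsilon$, a fixed $\theta$-sound schedule costs exactly $B$. When $B<\infty$, this is the only case in which a $\theta$-sound schedule, fixed or random, costs $B$.*

*(iii) No constant $c<1$ makes $V^*(\theta)\le B+cA$ true for all costs and budgets, even with $\varepsilon$ fixed. If $\varepsilon$ may also vary, the same holds for $V^*_{\rm ran}(\theta)$.*

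### B. Chains and singularities

In an endless chain, step $n\ge1$ draws independent proposals until one is kept. A proposal costs $g_n\ge0$ to generate and is incorrect with probability $\rho_n$. It is kept if it passes a fixed number $r_n$ of runs, each of cost $a_n>0$. Let $F$ count the steps that keep an incorrect proposal. The chain is *singular* if its expected total cost is finite, and *sound* if $F<\infty$ almost surely. The criterion of [1, Theorem D] is a short consequence of Theorem A.

**Theorem D (Sound singularities).** *Suppose that the steps are independent, that the checks are as in Section III, and that all $\rho_n$ lie in a compact subinterval of $(0,1)$.*

*(i) If $\sum_n\varepsilon^{r_n}<\infty$, the chain is sound and $\mathbb P(F=0)>0$. Otherwise $F=\infty$ almost surely.*

*(ii) Some schedule with every $r_n\ge1$ gives a singular chain if and only if $\sum_n g_n$ and $\sum_n a_n$ converge.*

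*(iii) Some schedule gives a sound singular chain if and only if these two series and $\sum_n a_n\log(1/a_n)$ converge.*

### C. What the paper proves

Table I compares the two proofs of Theorem A. The saving comes from writing the basic inequality with nonnegative terms on both sides, for an arbitrary value of $r_i$. It can then be averaged over any law and summed over any countable set without a convergence check.

TABLE I. The clauses of Theorem A and their proofs.

| Clause | In [1] | Here |
|---|---|---|
| Lower bound, finite and fixed | Lemma V.2 and Proposition V.3 | the sum (4) |
| Lower bound, infinitely many candidates | Proposition V.7: truncate, rewrite the entropy of the truncated profile, pass to the limit | the same sum |
| Lower bound, random schedules | Proposition V.9, for laws with finitely many values: Jensen's inequality, then Proposition V.3 for the mean schedule | the same sum, for every law |
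| Upper bound | rounding up | rounding up |
| Sharpness | two candidates, $\varepsilon=\frac12$, a limit of binary entropies | one candidate, every $\varepsilon$ |

### D. Organisation

Section II credits the ingredients and Section III recalls the model. Section IV proves Theorem A, Section V deduces Theorem D, and Section VI states the limits of the simplification. No result of [1] is used in the proofs. Throughout, $\log$ is the natural logarithm and $0\in\mathbb N$.

## II. HISTORY

### A. Coding and inequalities

For $\theta=1$ and integer $1/\varepsilon$, the soundness of a fixed schedule is Kraft's inequality, and (1) is Shannon's bound on the mean length of a code [3, 9]. This correspondence is pointed out in [1]. Rounding up the ideal lengths is Shannon's construction.

The textbook proof of the lower bound applies $\log x\le x-1$ term by term [7, Section 3.3]. Pólya used the exponential form $1+t\le e^t$ in the same way for the inequality of the arithmetic and geometric means [10, Chapter 2]; see [4] for a formal version. Szabo [11] gave a longer proof of the coding bound by induction on a finite code tree.

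Inequality (3) below is this classical tangent inequality, and after a substitution it is Lemma V.2 of [1]. Keeping its linear terms, so that nothing negative has to be summed, is also a standard device. A version of it serves as a convergence test in [1, Proposition VII.6].

### B. Redundancy allocation

Reliability theory asks a closely related question: how many copies of each component should a series system contain? Kettelle [8] gave an algorithm for it, and Everett [5] separated the components with a Lagrange multiplier. Closed forms for continuous approximations appear in [2, 6]. In that language, (3) is the Lagrangian bound with multiplier $A/(\theta L)$.

## III. THE MODEL

The model is that of [1, Section IV]. Each candidate is either correct or incorrect. Runs are independent. A run always accepts a correct candidate and accepts an incorrect one with probability $\varepsilon$. The testing of candidate $i$ stops at its first rejection, and the candidate is kept if none of its $r_i$ runs rejects.

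Given the schedule, an incorrect candidate $i$ is kept with probability $\varepsilon^{r_i}$. The expected number of incorrect candidates kept is therefore at most $Q(r)$, with equality when all are incorrect. The expected expense is at most $V(r)$, with equality when all are correct. Thus $Q$ and $V$ are the worst-case expected error and cost.

If $\varepsilon$ only bounds the error of a run from above, $Q(r)\le\theta$ still guarantees the budget, and $V^*$ is defined by this constraint, as in [1].

## IV. THE ENTROPY LAW

### A. Proof of the entropy law

*Proof of Theorem A.* Define real numbers $x_i\ge0$ by $\varepsilon^{x_i}=\theta p_i$, which is possible because $0<\theta p_i\le1$. Then
$$\sum_i\varepsilon^{x_i}=\theta,\qquad \sum_i a_ix_i=B. \tag{2}$$

*Upper bound.* By (2), the fixed schedule $r_i=\lceil x_i\rceil$ has error at most $\theta$ and cost at most $B+A$.

*Lower bound.* Let $r$ be any $\theta$-sound schedule. For $t=L(x_i-r_i)$ we have $e^t=\varepsilon^{r_i}/(\theta p_i)$, so $1+t\le e^t$, multiplied by $a_i$, reads
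$$a_i+La_ix_i\;\le\;La_ir_i+\frac A\theta\,\varepsilon^{r_i}. \tag{3}$$
All four terms are nonnegative. Take expectations and sum over $i$ in $[0,\infty]$:
$$A+LB\;\le\;LV(r)+\frac A\theta\,Q(r)\;\le\;LV(r)+A. \tag{4}$$
Since $A$ is finite, $B\le V(r)$. A fixed schedule is a special random one, so (1) follows.

*Equality.* If all $x_i$ are integers, the schedule $r=x$ is $\theta$-sound and costs $B$. Conversely, if a $\theta$-sound $r$ has $V(r)=B<\infty$, the two ends of (4) are equal and finite. Then (3) is almost surely an equality for each $i$. As $1+t=e^t$ only at $t=0$, we get $x_i=r_i\in\mathbb N$.

*The constant $A$.* Take one candidate and $\theta<1$, so that $B=(A/L)\log(1/\theta)$. A fixed $\theta$-sound schedule must run the check, so $V^*(\theta)\ge A$, whereas $B\to0$ as $\theta\to1$. A random one skips the check with probability at most $\theta$, so $V^*_{\rm ran}(\theta)\ge(1-\theta)A$. Given $c<1$, fix $\theta<1-c$ and let $\varepsilon\to0$; again $B\to0$. $\square$

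### B. The remaining inequality

*Remark IV.1.* The one analytic fact used above can be read back from the theorem. Take one candidate, run its check once with probability $s$, and skip it otherwise. With $\theta=1-s+s\varepsilon$, the lower bound in (1) says
$$\varepsilon^s\le1-s+s\varepsilon\qquad(0\le s\le1).$$
The two sides agree at $s=0$ and at $s=1$. Comparing derivatives at these points gives $1-L\le e^{-L}$ and $1+L\le e^{L}$, and $L>0$ is arbitrary. Every proof of Theorem A therefore yields $1+t\le e^t$ for all real $t$.

## V. SOUND SINGULARITIES

*Proof of Theorem D.* (i) A proposal at step $n$ is correct and kept with probability $1-\rho_n$, and incorrect and kept with probability $\rho_n\varepsilon^{r_n}$. So the step ends with a correct proposal with probability $1/(1+u_n)$, where
$$u_n=\frac{\rho_n}{1-\rho_n}\,\varepsilon^{r_n}.$$
By the hypothesis on $\rho_n$, the series $\sum_n u_n$ converges exactly when $Q(r)<\infty$.

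Put $U_N=\sum_{n\ge N}u_n$. By independence, the probability that no step from $N$ onward keeps an error is $P_N=\prod_{n\ge N}(1+u_n)^{-1}$. Using $1+u\le e^u$ on one side and expanding $\prod(1+u_n)$ on the other gives
$$e^{-U_N}\le P_N\le\frac1{1+U_N}.$$
Now $\mathbb P(F=0)=P_1$ and $\mathbb P(F<\infty)=\lim_N P_N$. If the series converges, then $P_1>0$ and $P_N\to1$. If it diverges, every $P_N$ is zero.

(ii) The proposal kept at step $n$ costs $g_n+a_nr_n$, and no proposal of that step costs more. The step ends no later than its first correct proposal, whose index has mean $1/(1-\rho_n)$. The expected cost of the step thus lies between $g_n+a_nr_n$ and $(g_n+a_nr_n)/(1-\rho_n)$. Hence the chain is singular exactly when
$$\sum_n g_n+V(r)<\infty. \tag{5}$$
Among schedules with every $r_n\ge1$, the least value of $V(r)$ is $\sum_n a_n$.

(iii) For a sound singular chain, (i) and (5) show that $\sum_n g_n$, $V(r)$ and $Q(r)$ are finite. Then $r_n\ge1$ for all but finitely many $n$, so $A<\infty$. Choose $k\in\mathbb N$ with $\varepsilon^kQ(r)\le1$. Adding $k$ runs to every check gives a $1$-sound schedule of finite cost $V(r)+kA$, so $H(p)<\infty$ by (1).

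Conversely, if $\sum_n g_n$, $A$ and $H(p)$ are finite, (1) supplies a fixed $1$-sound schedule of finite cost. Its chain is sound by (i) and singular by (5). Finally, for $A<\infty$,
$$AH(p)=\sum_n a_n\log\frac1{a_n}+A\log A,$$
so $H(p)$ is finite exactly when this series converges. $\square$

## VI. WHAT IS PROVED AND WHAT IS NOT

### A. Proved

Every clause of Theorems A and D of [1] has been proved from the definitions. The three lower-bound arguments for Theorem A reduce to (3) and (4). These also cover infinite entropy and unbounded random schedules on infinitely many candidates.

### B. What is not claimed

The argument introduces no new inequality. In the special case of finitely many candidates and fixed schedules, it is the textbook source-coding proof in other variables, and this note does not improve on that proof. What it removes is the additional work with which [1] reaches the full theorem. The other results of [1] are not reproved, and schedules that react to the outcomes of the checks are outside the statements above.
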